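# A Two-Barrier Threshold for Transit in the Autonomous Simulated Bifurcation System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Wang, Xiao and Yu proved that, at a large constant pump $\alpha$, an orbit of the simulated bifurcation system cannot pass between wells if its energy is below the lowest saddle. A little higher, the Hill's region joins all $2^n$ wells. We show how far confinement nevertheless persists. Fix the coupling matrix, let $\alpha$ be large, and measure energy from the bottom of the potential in units of the barrier of one spin. For every coupling and every fixed level below two barriers, at most one spin changes sign during a time $\exp(\alpha^{1/(3n)})$. When $n=2$, this holds for all time. The number two cannot be raised for general couplings. For every star-shaped coupling of $n\ge3$ spins and every fixed level strictly between $2$ and $n$ barriers, we construct orbits which visit the $2^n$ wells in any prescribed order, with time $O(\alpha\log\alpha)$ between visits. This time is optimal up to the logarithm.

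## 1 Introduction and main results

The Ising problem asks for a minimizer of $E(v)=-\frac12v^TSv$ among the candidates $v\in\{-1,1\}^n$, where $S$ is symmetric with zero diagonal. The simulated bifurcation (SB) algorithm of Goto, Tatsumura and Dixon [9] replaces each spin by a particle in a double well. At a constant pump $\alpha$, its equation and Hamiltonian are

$$\ddot x=-\nabla U(x),\qquad H=\tfrac12|\dot x|^2+U(x),\qquad U(x)=\sum_i\frac{x_i^4}{4}-\frac p2|x|^2-\frac12x^TSx, \tag{1.1}$$

where $p=\alpha^2-\beta$ and $\beta>0$ is fixed. For a real number $\kappa$, put

$$H_\kappa=-\tfrac14(n-\kappa)p^2 .$$

The barrier of an uncoupled spin has height $p^2/4$. Thus, up to $O(\alpha^2)$, the level $H_\kappa$ lies $\kappa$ barriers above the minimum of $U$.

Liu, Wang, Xiao and Yu [12] showed that for large $\alpha$ the function $U$ has one local minimum near each point $\alpha v$, and that its critical values of Morse index $k$ are $H_k+O(\alpha^2)$. We call

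$$\mathcal N(v)=\{x\in\mathbf R^n:\ v_ix_i>\tfrac34\alpha\ \text{ for all } i\}$$

the *well* of $v$. For large $\alpha$, the Hessian of $U$ is positive definite on this convex set, so it is a neighborhood of a minimum point in the sense of [12, Section 4.1].

Following Conley [4], they call an orbit *transit* if it passes between neighborhoods of different minima. Their Theorem 1.2 says that transit requires at least the energy of the lowest saddle, which is $H_1+O(\alpha^2)$. The proof rests on the topology of the Hill's region $\{U<H\}$. For fixed $\kappa>1$, that region contains the edges of the cube $[-\sqrt p,\sqrt p]^n$ and joins all the wells. One may therefore ask whether anything still confines the orbits. Our first result says that they remain confined over one more full barrier.

**Theorem 1.1.** *Fix $n\ge2$, $S$, $\beta$ and $\kappa<2$, and let $\alpha$ be sufficiently large. Along any orbit of (1.1) with $H\le H_\kappa$, at most one coordinate has a zero in any given time interval of length $\exp(\alpha^{1/(3n)})$. In particular, the orbit visits at most two wells in that interval. If $n=2$, the same holds on the whole time axis.*

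So an orbit which starts in a well at Hamming distance at least two from every minimizer finds no minimizer during this time.

If the spins could not exchange energy, a level below $k+1$ barriers would allow at most $2^k$ wells. Theorem 1.1 confirms this count for $k=1$. Our main result shows that it fails completely at the next step. Call $S$ a *star* if one spin, the *hub*, has nonzero coupling to each of the others, the *leaves*, and all remaining couplings vanish. The sizes and signs of the nonzero couplings are arbitrary.

**Theorem 1.2.** *Fix $n\ge3$, a star $S$, $\beta$ and $2<\kappa<n$. There is $C>0$ such that the following holds for all sufficiently large $\alpha$. For every infinite sequence $v^1,v^2,\dots$ in $\{-1,1\}^n$, there are an orbit of (1.1) with $H=H_\kappa$ and times $0=t_0<t_1<\cdots$ such that*

$$x(t_k)\in\mathcal N(v^k),\qquad t_k-t_{k-1}\le C\alpha\log\alpha\qquad(k\ge1).$$

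Hence Theorem 1.1 cannot be extended to any $\kappa>2$, even with "two wells" replaced by "$2^n-1$ wells". Passing from $\mathcal N(v)$ to $\mathcal N(-v)$ takes time at least $c\alpha$ whenever $\kappa<n$ (Proposition 2.2), so the time bound is optimal up to the logarithm. Table 1 collects the three regimes.

| Level | Wells joined in the Hill's region | Most wells on one orbit | Valid for |
|---|---|---|---|
| $0<\kappa<1$ | $1$ | $1$ | all $S$, all time [12] |
| $1<\kappa<2$ | $2^n$ | $2$ | all $S$, time $\exp(\alpha^{1/(3n)})$ |
| $2<\kappa<n$ | $2^n$ | $2^n$ | stars, time $O(\alpha\log\alpha)$ |

*Table 1. Transit for fixed $S$ and $\kappa$ and large $\alpha$.*

We know of no earlier confinement theorem for (1.1) above the lowest saddle. The recent work of Liu and Xiao [13] gives a freezing criterion for a different system, the ballistic SB algorithm with inelastic walls. Theorem 1.1 combines an energy count with Nekhoroshev stability [16] and, for $n=2$, with KAM theory. The stability estimate follows Lochak's method [14], which was adapted to elliptic equilibria in [6, 17, 18].

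Theorem 1.2 is a form of Arnold diffusion [1]. We borrow several ideas from that subject: choosing homoclinic excursions one after another [7, 19], going around multiple resonances [5], and spending extra time near simple resonances [3]. Diffusion times of order $\epsilon^{-1}\log(1/\epsilon)$, for a perturbation of size $\epsilon$, appear in [3, 19]. The closest results known to us are those of Kaloshin, Levi and Saprykina [11], Huang [10], and Giuliani and Guardia [8]. They move energy along prescribed paths in pendulum lattices whose couplings are designed for that purpose.

Here the coupling is the given bilinear one, and moving energy is not enough. To change its sign, a leaf must cross its own separatrix while the hub is also near a separatrix. The two saddles have the same exponent, so the usual invariant cylinder is not normally hyperbolic there. Lemma 3.3 and Lemma 4.6 handle this crossing.

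We do not treat a varying pump or the level $\kappa=2$. Theorem 1.2 concerns special orbits, and we do not know whether it holds for all connected couplings. The Ising problem of a star is trivial; the role of the example is to limit what can be proved for general $S$.

Section 2 contains the proof of Theorem 1.1. Section 3 describes one excursion of the hub, and Section 4 joins such excursions to prove Theorem 1.2. Two estimates are postponed to the Appendix.

## 2 Confinement below two barriers

We begin by rescaling (1.1) to a weakly coupled system. We then prove Theorem 1.1 and apply it to the examples of [12].

### 2.1 The rescaled system

Put $\epsilon=1/p$ and $x=\sqrt p\,u$, and multiply time by $\sqrt p$. From now on, dots refer to the new time. We have $H=p^2K$, where

$$K=\sum_i h_i-\frac\epsilon2u^TSu,\qquad h_i=\frac{\dot u_i^2}2+\frac{u_i^4}4-\frac{u_i^2}2 .$$

The orbits with $H\le H_\kappa$ lie in a bounded set independent of $\epsilon$. On the level $H_\kappa$,

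$$\sum_ih_i=\frac{\kappa-n}4+O(\epsilon),\qquad \dot h_i=O(\epsilon). \tag{2.1}$$

Note that $h_i\ge-\frac14$, and that $u_i=0$ implies $h_i\ge0$. The letters $c,C$ denote positive constants independent of $\epsilon$, and $o(1)$ refers to $\epsilon\to0$.

A *free* spin solves $\ddot u=u-u^3$. Its equilibria are $(0,0)$ and $(\pm1,0)$, and its homoclinic solutions are $\pm q$, where $q(t)=\sqrt2\operatorname{sech}t$. At energy $h\in[-\frac14,0)$ it stays on one side of $0$. The substitution $u^2=1+\sqrt{1+4h}\sin\varphi$ gives its period

$$P(h)=\frac1{\sqrt2}\int_0^{2\pi}\big(1+\sqrt{1+4h}\,\sin\varphi\big)^{-1/2}d\varphi .$$

This is a power series in $1+4h$ with positive coefficients. Thus the frequency $\omega=2\pi/P$ satisfies

$$\omega>0,\qquad\omega'<0\qquad\text{on }[-\tfrac14,0). \tag{2.2}$$

As a function $\mathsf h(I)$ of the action, the energy therefore has $\mathsf h''=\omega\omega'<0$. The following consequence is proved in Appendix A.1.

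**Lemma 2.1.** *Fix $S$ and $\delta>0$. If $h_i(0)\le-\delta$ for all $i$, then $h_i(t)-h_i(0)=o(1)$ for all $i$, uniformly in the orbit and in $|t|\le\exp(c\epsilon^{-1/(3n+4)})$.*

### 2.2 Confinement to two wells

*Proof of Theorem 1.1.* Let $\delta=(2-\kappa)/10$. Since all the energies are at least $-\frac14$, for small $\epsilon$ we have

$$h_i+h_j\le\frac{\kappa-2}4+O(\epsilon)\le-2\delta\qquad(i\ne j). \tag{2.3}$$

Suppose that $u_i(t')=0$ and $u_j(t'')=0$ with $i\ne j$. Then $h_i(t')\ge0$ and $h_i(t'')\le-2\delta$. At some intermediate time $h_i=-\delta$, and at that time all the energies are at most $-\delta$ by (2.3). Since $h_i(t')\ge0$, Lemma 2.1 gives

$$|t'-t''|>\exp(c\epsilon^{-1/(3n+4)}).$$

For large $\alpha$ this exceeds $\sqrt p\exp(\alpha^{1/(3n)})$, because $2/(3n+4)>1/(3n)$. The first assertion follows.

For $n=2$ we use Arnold's theorem on perpetual stability [2, §6.3]. It concerns a small analytic perturbation of an analytic, isoenergetically nondegenerate integrable system with two degrees of freedom. It states that the actions of all orbits starting in a given compact set vary by $o(1)$ for all time. Our isoenergetic determinant is

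$$-\mathsf h''(I_1)\,\omega(h_2)^2-\mathsf h''(I_2)\,\omega(h_1)^2>0 .$$

If both coordinates have zeros, then $h_1-h_2$ changes sign. Moreover $h_1+h_2\ge-\frac14-O(\epsilon)$ at all times, by conservation of $K$. Hence at some time $h_1=h_2\in[-\frac17,-\delta]$. Arnold's theorem keeps both energies negative forever, which is a contradiction. ∎

**Proposition 2.2.** *Fix $S$ and $1<\kappa<n$, and let $\alpha$ be large. Some orbit on the level $H_\kappa$ visits two wells in bounded rescaled time. No orbit on this level passes from $\mathcal N(v)$ to $\mathcal N(-v)$ in original time less than $c\alpha$.*

*Proof.* Start at $u=(1,\dots,1)$ and give all the kinetic energy to one spin. In the limit $\epsilon=0$, this spin reaches $-1$ while the others rest. The first assertion follows by continuous dependence.

For the second, some energy is at most $(\kappa-n)/(4n)+O(\epsilon)$ at the start, and it must reach $0$. By (2.1), this takes rescaled time at least $c/\epsilon$, that is, original time at least $c\sqrt p$. ∎

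### 2.3 Examples in $\mathbf R^2$ and $\mathbf R^3$

In the two-spin example of [12], the minimizers are $(1,1)$ and $(-1,-1)$. For fixed $1<\kappa<2$ and large $\alpha$, all four necks of the Hill's region are open. By Theorem 1.1, no orbit ever joins the wells of the two minimizers.

Theorem 1.1 also applies to the three-spin example of [12]. If any one of its three couplings is deleted, the result is a star. Theorem 1.2 then gives orbits through all eight wells at any fixed level $2<\kappa<3$.

## 3 Transit of the hub

In this section and the next, $S$ is a star and $2<\kappa<n$. The hub will wait near its saddle, and make a homoclinic loop when the leaves have suitable phases. Here we compute the effect of one loop and show that it can be followed by another.

Give the hub the index $0$ and the leaves the indices $1,\dots,m$, where $m=n-1$. Let $s_j\ne0$ be the coupling of leaf $j$. Write $z_j=(u_j,\dot u_j)$, $z=(z_1,\dots,z_m)$, $f=\sum_js_ju_j$ and $L=\log(1/\epsilon)$. Then

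$$\ddot u_0=u_0-u_0^3+\epsilon f,\qquad \ddot u_j=u_j-u_j^3+\epsilon s_ju_0,$$

$$\dot h_0=\epsilon f\dot u_0,\qquad \dot h_j=\epsilon s_ju_0\dot u_j. \tag{3.1}$$

In the coordinates $a=u_0+\dot u_0$ and $b=u_0-\dot u_0$,

$$\dot a=a-u_0^3+\epsilon f,\qquad \dot b=-b+u_0^3-\epsilon f,\qquad h_0=-\tfrac12ab+\tfrac14u_0^4. \tag{3.2}$$

For a state $z$ of the leaves, let $\hat z(t)$ be the free motion with $\hat z(0)=z$. Hats denote quantities evaluated along it. Define

$$g_j(z)=s_j\int_{\mathbf R}q(t)\,\dot{\hat u}_j(t)\,dt,\qquad g=(g_1,\dots,g_m),\qquad G=\sum_jg_j .$$

Let $g_j'$ and $G'$ be the derivatives along the free flow. All these functions are continuous, and integration by parts gives

$$G=-\int_{\mathbf R}\hat f\,\dot q\,dt,\qquad G'=\int_{\mathbf R}\hat f\,\ddot q\,dt. \tag{3.3}$$

**Definition 3.1.** A state $z$ is *admissible* if $G(z)=0$, $G'(z)\ne0$, and no $z_j$ is an equilibrium of the free spin.

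### 3.1 Waiting near the saddle

Let

$$\Pi=\Big\{\mathbf h\in\mathbf R^m:\sum_jh_j=\frac{\kappa-n}4\Big\},\qquad \mathcal D=\Pi\cap(-\tfrac14,0)^m .$$

All our orbits belong to one family, indexed by $\lambda\in[-\sqrt\epsilon,\sqrt\epsilon]$. Fix a state of the leaves with $\dot u_1\ne0$ whose energy vector $\mathbf h^0\in\mathcal D$ will be chosen in Section 4. Put $a(0)=\lambda$ and $b(0)=0$, and adjust $\dot u_1(0)$ slightly so that $K=(\kappa-n)/4$. Write

$$A=\partial_\lambda a,\qquad B=\partial_\lambda b,\qquad \xi=\partial_\lambda u_0=\tfrac12(A+B),\qquad\zeta=\partial_\lambda z .$$

At time $0$, the $\lambda$-derivative of $h_0-\epsilon u_0f$ is $O(\epsilon)$. Hence $|\zeta(0)|\le C\epsilon$. Define $N>0$ by

$$\dot N=N/8+|\xi|,\qquad N(0)=1. \tag{3.4}$$

**Definition 3.2.** An orbit is *tame up to time $t$* if

1. on $[0,t]$, each $z_j$ stays at distance at least $\epsilon^{1/2}L^{-1/4}$ from the three equilibria;
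2. $[0,t]$ can be cut into intervals, all but the last of length at least $L$, on each of which $\int|u_0|\le5$.

A tame leaf may linger near its saddle, and there it is as unstable as the hub. The next lemma, proved in Appendix A.2, shows that its variation is nevertheless small.

**Lemma 3.3.** *There is $\nu>0$ such that, for small $\epsilon$, an orbit which is tame up to time $t$ satisfies $|\zeta(t)|\le\epsilon^\nu N(t)$. In particular, $|\partial_\lambda f|\le C\epsilon^\nu N\le N$.*

Fix a small margin $\mu>0$.

**Definition 3.4.** A compact interval $\Lambda$ of parameters is *parked at time $t_0$* if its orbits are tame up to $t_0$, with the last interval also of length at least $L$ unless $t_0=0$, and at time $t_0$:

- **(P1)** $a$ maps $\Lambda$ onto $[-\sqrt\epsilon,\sqrt\epsilon]$, and $|b|\le\sqrt\epsilon$;
- **(P2)** $|B|+\sqrt\epsilon N\le|A|$;
- **(P3)** $|h_j|\ge\mu\epsilon$ and $h_j\ge-\frac14+\mu$ for every leaf.

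For small $\mu$, the initial interval is parked at time $0$.

Let $r>0$ be a small constant depending on $\mu$. For a parked interval, let $\tau(\lambda)\in(t_0,\infty]$ be the first time after $t_0$ at which $|a|=r$.

**Lemma 3.5.** *Let $\Lambda$ be parked at $t_0$ and let $\epsilon$ be small.*

*i) The function $\tau$ is continuous. It is less than $t_0+L$ at the ends of $\Lambda$, and it is infinite somewhere in $\Lambda$.*

*ii) For $t_0\le t\le\tau$, with $C$ independent of $r$,*

$$|a|+|b|\le C\big(\sqrt\epsilon\,e^{-(t-t_0)/2}+re^{-(\tau-t)/2}+\epsilon\big). \tag{3.5}$$

*iii) Up to time $\min\{\tau,t_0+\epsilon^{-3/4}\}$ the orbit is tame. From $t_0$ to that time, (P2) holds and $\frac d{dt}|A|\ge0.9|A|$. In the same range, $N\le2|A|$ once $t\ge t_0+L$.*

*Proof.* By (3.2), orbits cross the sides $|b|=r$ of the square $\{|a|,|b|\le r\}$ strictly inward, and the sides $|a|=r$ strictly outward. So $\tau$ is continuous, and the exit side is locally constant where $\tau<\infty$.

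By (P2), $a(t_0)$ is strictly monotone in $\lambda$, so it equals $\pm\sqrt\epsilon$ at the two ends of $\Lambda$. Inside the square, the condition $|a|\ge\max\{|b|,\sqrt\epsilon\}$ is preserved and gives $\frac d{dt}|a|\ge0.9|a|$. Thus the two ends exit on opposite sides before $t_0+L$. Connectedness of $\Lambda$ proves i).

Let $w=|a|+|b|$, and let $t'\le\tau$ be finite. Integrating the equation for $b$ forward and that for $a$ backward gives

$$w(t)\le\sqrt\epsilon\,e^{-(t-t_0)}+re^{-(t'-t)}+\int_{t_0}^{t'}e^{-|t-s|}\big(r^2w(s)+C\epsilon\big)ds .$$

Let $W$ be the bracket in (3.5) with $t'$ in place of $\tau$. Then $W(s)\le W(t)e^{|t-s|/2}$, so $\sup(w/W)\le C+4r^2\sup(w/W)$. Letting $t'\to\tau$ proves ii).

In the range of iii), we get $\int_{t_0}^t|u_0|\le Cr+o(1)$. For small $r$, (3.1) shows that each leaf energy changes by at most $\mu\epsilon/2$. Tameness follows from (P3). While (P2) holds, we have $|\xi|\le|A|$, and Lemma 3.3 gives

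$$\frac d{dt}|A|\ge(1-3r^2-\sqrt\epsilon)|A|\ge0.9|A|,$$

$$\frac d{dt}\big(|B|+\sqrt\epsilon N\big)\le\big(\tfrac18+3r^2+2\sqrt\epsilon\big)|A|\le\tfrac12|A| .$$

Hence (P2) persists. Finally, (3.4) yields

$$N(t)\le\big(\epsilon^{-1/2}e^{-0.775(t-t_0)}+1/0.775\big)|A(t)|,$$

which gives the last assertion. ∎

For each parked interval, choose one orbit with $\tau=\infty$. Call it the *axis*, and mark its coordinates with a bar. By (3.1) and (3.5),

$$\bar h_j(t)=\bar h_j(t_0)+O(\epsilon^{5/4})\qquad(t_0\le t\le t_0+\epsilon^{-3/4}). \tag{3.6}$$

### 3.2 One loop

**Proposition 3.6.** *Fix $\mu$ and a compact set $\mathcal K$ of admissible states, and let $\epsilon$ be small. Let $\Lambda$ be parked at $t_0$, and suppose that*

$$t_0+10L\le T\le t_0+\epsilon^{-3/4},\qquad\bar z(T)\in\mathcal K .$$

*Let $\sigma=\pm1$ and $h_j^+=\bar h_j(t_0)+\sigma\epsilon g_j(\bar z(T))$. Assume that*

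$$|h_j^+|\ge2\mu\epsilon,\qquad h_j^+\ge-\tfrac14+2\mu\qquad(1\le j\le m). \tag{3.7}$$

*Then $\Lambda$ contains an interval parked at $t_1=T+\frac23L$, all of whose orbits satisfy:*

*(a) $h_j(t_1)=h_j^++o(\epsilon)$, and $h_j=\bar h_j(t_0)+O(\epsilon)$ on $[t_0,t_1]$;*

*(b) $z(T)=\bar z(T)+o(1)$ and $u_0(T)=\sigma\sqrt2+o(1)$;*

*(c) if $h_j^+<0$, then $u_j(t_1)$ has the sign of $\bar u_j(T)$.*

*The estimates are uniform in $\Lambda$, $t_0$ and $T$.*

*Proof.* Let $\hat z$ be the free motion from $\bar z(T)$. Fix $0<\delta\le1$, depending only on $\mathcal K$, such that $|G'(\hat z(t))|\ge c$ for $|t|\le\delta$. Let $-t_*$ be the first time at which $q+\dot q=r$. Since $r$ is small, $t_*>1$.

**Step 1. Choice of the exit time.** Put $t'=T-t_*-1$. Let $\Lambda_1$ be the component of $\{\tau\ge t'\}$ which contains the axis. Its ends have $\tau=t'$. By Lemma 3.5, $a(t')$ is strictly monotone on $\Lambda_1$. So the ends exit on opposite sides, and $\int_{\Lambda_1}|A(t')|\,d\lambda=2r$. Lemmas 3.3 and 3.5 also give

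$$|\zeta(t')|\le2\epsilon^\nu|A(t')|,\qquad|\zeta(t_0)|\le\epsilon^{-1/2}e^{-0.9(t'-t_0)}|A(t')| .$$

Integrate these bounds in $\lambda$, and recall that the leaves move freely up to a force $O(\epsilon)$. Uniformly on $\Lambda_1$, we obtain

$$z(t_0)=\bar z(t_0)+O(\epsilon^2),\qquad z(T+t)=\hat z(t)+o(1)\ \text{ for bounded }t. \tag{3.8}$$

Now move from the end with exit side $\sigma$ toward the axis. Continuity of $\tau$ gives an interval $\Lambda_2$ of orbits which exit through $a=\sigma r$ at times $T+\delta_\lambda-t_*$. Here $|\delta_\lambda|\le\delta$, and $\delta_\lambda$ equals $-\delta$ and $\delta$ at the two ends.

In the rest of the proof, we measure time along each orbit from $T+\delta_\lambda$. Derivatives in $\lambda$ are still taken before this shift. The exit time becomes $-t_*$, and the times $t_0+L$ and $t_1$ become $t^-\le-8L$ and $t^+=\frac23L-\delta_\lambda$.

**Step 2. The motion of the hub.** By (3.5), $h_0(t^-)=O(\epsilon^2)$. By (3.1) and (3.5), $h_0(-t_*)=O(\epsilon)$. On the exit side of the square, $\partial h_0/\partial b=(u_0^3-a)/2$ does not vanish. So the hub exits within $O(\epsilon)$ of $\sigma(q,\dot q)(-t_*)$.

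Let $y=u_0-\sigma q$ and $\rho=(y^2+\dot y^2)^{1/2}$. The equation of the hub gives

$$\dot\rho\le\big(1+C(q^2+y^2)\big)\rho+C\epsilon .$$

As long as $\int_{-t_*}^ty^2\le1$, Gronwall's inequality yields

$$|u_0-\sigma q|+|\dot u_0-\sigma\dot q|\le C\epsilon e^t. \tag{3.9}$$

Since $\epsilon e^{t^+}=O(\epsilon^{1/3})$, the integral stays $o(1)$, and (3.9) holds on all of $[-t_*,t^+]$. Before the exit, we use continuous dependence on bounded intervals and (3.5) on the rest. It follows that $u_0-\sigma q$ and $\dot u_0-\sigma\dot q$ have $L^1$ norms $o(1)$ between the two parking times. Hence (3.1), (3.3) and (3.8) give

$$h_0(t^+)=-\sigma\epsilon G(\hat z(\delta_\lambda))+o(\epsilon),\qquad h_j(t^+)=\bar h_j(t_0)+\sigma\epsilon g_j(\hat z(\delta_\lambda))+o(\epsilon). \tag{3.10}$$

By (3.9), $u_0^3-\sigma q^3=O(\epsilon)$ on $[-t_*,t^+]$. The equation for $b$ then gives $b=\sigma(q-\dot q)+O(\epsilon)$ there. Also $u_0^4(t^+)=O(\epsilon^{4/3})$. Thus at time $t^+$,

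$$c\epsilon^{2/3}\le\sigma b\le C\epsilon^{2/3},\qquad ab=2\sigma\epsilon\big(G(\hat z(\delta_\lambda))+o(1)\big). \tag{3.11}$$

At the two ends of $\Lambda_2$, the values of $a$ therefore have opposite signs and modulus at least $c\epsilon^{1/3}$. Choose a compact subinterval $\Lambda'$ which $a$ maps onto $[-\sqrt\epsilon,\sqrt\epsilon]$. On $\Lambda'$, (3.11) forces $G(\hat z(\delta_\lambda))=o(1)$, so $\delta_\lambda=o(1)$. This proves (P1), (a) and (b). Condition (P3) follows from (3.7).

**Step 3. Tameness and signs.** Between the two parking times, $\int|u_0|=\sqrt2\pi+o(1)<5$. Choose a large constant $\ell$. By (3.1) and the $L^1$ estimate, each $h_j$ varies by at most $\mu\epsilon/2$ before time $-\ell$, and by at most $\mu\epsilon/2$ after time $\ell$. In both ranges $|h_j|\ge\mu\epsilon/2$ and $h_j\ge-\frac14+\frac\mu2$. On $[-\ell,\ell]$, the leaves stay a fixed distance from the equilibria, by (3.8) and compactness of $\mathcal K$. So the orbits of $\Lambda'$ are tame up to $t_1$.

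Suppose that $h_j^+<0$. On $[-\ell,\ell]$ we have $h_j\le C\epsilon$ and $|z_j|\ge c$, so $u_j$ is bounded away from zero. After time $\ell$ we have $h_j<0$, so $u_j$ cannot vanish. Together with (b), this proves (c).

**Step 4. The condition (P2).** For each orbit, multiply $A,B,\xi,\zeta$ by a constant and $N$ by its modulus, so that $A(-t_*)=(\dot q+\ddot q)(-t_*)>0$. All $\lambda$-derivatives below carry this factor. Lemma 3.5 gives $|A|+|B|+N\le Ce^{0.9t}$ on $[t^-,-t_*]$. We use the identities

$$\partial_\lambda h_0=-\tfrac12(Ab+aB)+u_0^3\xi,\qquad\frac d{dt}\partial_\lambda h_0=\epsilon\big(f\dot\xi+\dot u_0\,\partial_\lambda f\big). \tag{3.12}$$

They show that $\partial_\lambda h_0$ is $O(\epsilon^2)$ at $t^-$ and $O(\epsilon)$ at $-t_*$. Since $\partial h_0/\partial b\ne0$ at the exit, the normalization implies $(\xi,\dot\xi)=(\dot q,\ddot q)+O(\epsilon)$ there.

The difference $\eta=\xi-\dot q$ solves

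$$\ddot\eta=(1-3u_0^2)\eta-3(u_0^2-q^2)\dot q+\epsilon\,\partial_\lambda f .$$

For $t\ge-t_*$, as long as $|\eta|\le1$, (3.4) gives $N\le Ce^{t/8}$. The last two terms are then $O(\epsilon e^{t/8})$, by (3.9) and Lemma 3.3. Since $\int u_0^2\le C$, Gronwall's inequality gives

$$|\eta|+|\dot\eta|\le C\epsilon e^t,\qquad N\le Ce^{t/8}. \tag{3.13}$$

So $|\eta|$ stays below $1$, and (3.13) holds on $[-t_*,t^+]$.

As in Step 2, it follows that $\dot\xi-\ddot q$ has $L^1$ norm $o(1)$ on $[t^-,t^+]$. Moreover,

$$\int_{t^-}^{t^+}|\dot u_0\,\partial_\lambda f|\le C\epsilon^\nu\Big(1+\int_{-t_*}^{t^+}(e^{-t}+\epsilon e^t)e^{t/8}dt\Big)=o(1).$$

By (3.3) and (3.12),

$$\partial_\lambda h_0(t^+)=\epsilon G'(\bar z(T))+o(\epsilon). \tag{3.14}$$

Finally, $\dot B=-B+3u_0^2\xi-\epsilon\partial_\lambda f$, and the last two terms are $O(e^{-3t}+\epsilon^{11/12})$. Thus at time $t^+$ we have $B=O(\epsilon^{2/3})$, $aB=O(\epsilon^{7/6})$ and $u_0^3\xi=O(\epsilon^{4/3})$. Combining (3.11)–(3.14), we get

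$$|A|\ge c\epsilon^{1/3},\qquad|B|+\sqrt\epsilon N\le C\epsilon^{5/12}.$$

This proves (P2). ∎

## 4 Transit among all candidates

We now choose the loops so as to move energy between the leaves, and then to carry a leaf over its barrier.

One application of Proposition 3.6 is called a *move*, and $t_1-t_0$ is its *duration*. The *position* of a parked interval is the vector $(\bar h_j(t_0))_{j\le m}$. It lies within $O(\epsilon)$ of $\Pi$, and a move changes it by $\sigma\epsilon g+o(\epsilon)$. At an admissible state, $g$ belongs to $\Pi_0=\{d\in\mathbf R^m:\sum_jd_j=0\}$.

Two observations will be used repeatedly. First, by (3.6) and (c), a leaf whose energy is negative before and after a move keeps its sign. Second, if the axis comes close enough to an admissible state $z^*$, then within unit time it passes through an admissible state close to $z^*$. Indeed, $G$ changes sign along the free motion through $z^*$.

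### 4.1 Admissible states

When $-\frac14<h_j<0$, describe leaf $j$ by its sign $v_j$, its energy $h_j$ and its angle variable $\theta_j\in\mathbf R/2\pi\mathbf Z$. We put $\theta_j=0$ at the outer turning point. On compact sets of such energies, $\dot\theta_j=\omega(h_j)+O(\epsilon)$. Also $g_j=s_jv_j\gamma(h_j,\theta_j)$, where $\gamma$ is smooth and is analytic in $\theta_j$.

**Lemma 4.1.** *We have $\gamma(h,0)=\gamma(h,\pi)=0$ and $\partial_\theta\gamma(h,0)<0<\partial_\theta\gamma(h,\pi)$. Consequently, for any given signs and energies in $(-\frac14,0)$, every sufficiently small vector is a value of $g$ at a state where all $g_j'>0$. If that vector lies in $\Pi_0$, the state is admissible.*

*Proof.* Let $\hat u$ be the positive free solution starting at its outer turning point. It is even, $P$-periodic and strictly decreasing on $(0,P/2)$.

By Poisson summation, the Fourier coefficients of $\tilde q=\sum_{l\in\mathbf Z}q(\cdot+lP)$ are proportional to $\operatorname{sech}(\pi^2l/P)$. These are proportional to the coefficients of the Jacobi function $\operatorname{dn}$ with nome $e^{-\pi^2/P}$, rescaled to period $P$ [20, (22.11.3)]. Hence $\tilde q$ is also even and strictly decreasing on $(0,P/2)$. Therefore

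$$\gamma(h,0)=\int_0^P\tilde q\,\dot{\hat u}\,dt=0,\qquad\omega\,\partial_\theta\gamma(h,0)=-\int_0^P\dot{\tilde q}\,\dot{\hat u}\,dt<0 .$$

At $\theta=\pi$ the solution is even and increasing on $(0,P/2)$, so the second sign is reversed. For the consequence, choose $\theta_j\in\{0,\pi\}$ with $g_j'>0$ and apply the inverse function theorem. ∎

Put $\phi_k(\mathbf h)=\sum_jk_j\omega(h_j)$. For every real $k\ne0$, zero is a regular value of $\phi_k$ on $\mathcal D$. Indeed, at a critical point all the numbers $k_j\omega'(h_j)$ are equal. By (2.2), all $k_j$ then have the same sign, so $\phi_k\ne0$.

Thus the *resonances* $\{\phi_k=0\}$, $k\in\mathbf Z^m\setminus\{0\}$, are hypersurfaces in $\mathcal D$. Applying the same fact to linear combinations shows that two resonances with independent vectors meet in codimension two. We choose the initial energy vector $\mathbf h^0$ outside all resonances.

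**Lemma 4.2.** *At $\mathbf h^0$, for any signs, there are admissible states with $\theta$ arbitrarily close to $0$.*

*Proof.* By Lemma 4.1, $\{G=0\}$ is a smooth hypersurface of the torus near $\theta=0$. Suppose that $G'$ vanishes on it near $0$. Then the free orbit of $0$ stays in it for a short time. By analyticity, $G$ vanishes on this whole orbit. The orbit is dense, so $G\equiv0$, contrary to Lemma 4.1. ∎

### 4.2 Moving energy between the leaves

**Definition 4.3.** A point of $\Pi$ is *controllable* if there are a neighborhood $V\subset\mathbf R^m$ of it, constants $c,C$, and a compact set $\mathcal K$ of admissible states with the following property, for every small $\mu$ and then all small $\epsilon$. For every parked interval with position in $V$ and every unit vector $d\in\Pi_0$, there is a move through $\mathcal K$ of duration at most $CL$ with $\sigma\,d\cdot g\ge c$.

The controllable points form an open subset of $\Pi$. In a closed ball of controllable points, the constants can be taken uniform. Aim each move at the center of the ball. As long as the projection of the position to $\Pi$ is farther than a fixed positive distance from the center, each move reduces that distance by at least $c\epsilon/2$. Using finite chains of balls, we obtain the following statement.

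> $(*)$ Within a connected open set of controllable points, the position can be led from any fixed compact subset into any fixed neighborhood of a given point, in time $O(L/\epsilon)$.

**Lemma 4.4.** *For every compact $\mathcal D'\subset\mathcal D$ there is $k_0$ such that each point of $\mathcal D'$ lying on no resonance with $|k|\le k_0$ is controllable.*

*Proof.* By Lemma 4.1 and compactness, there are $\eta,c>0$ and a compact set $\mathcal K$ with the following property. For each position near $\mathcal D'$, each choice of signs and each unit $d\in\Pi_0$, there is a ball of angles of radius $2\eta$ from which the axis reaches, within unit time, a state of $\mathcal K$ with $d\cdot g\ge c$.

Take a real trigonometric polynomial which has positive mean and is negative outside the $\eta$-ball around $0$. Let $k_0$ be its degree. Near a point as in the statement, the time averages of all its translates along the free flow converge uniformly to the mean. So the free flow meets every $\eta$-ball within a bounded time. We wait for time $11L$ and then make the required move after a bounded delay. Condition (3.7) holds for small $\mu$. ∎

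**Proposition 4.5.** *The position can be led from a small neighborhood of any controllable point of $\mathcal D$ into any fixed neighborhood of any other, in time $O(L/\epsilon)$ and without changing the signs of the leaves.*

*Proof.* Join the two points by a segment. By Sard's theorem, almost every small translate of it in $\Pi$ is transverse to all resonances and misses their intersections of codimension two. Fix such a translate. By Lemma 4.4 and $(*)$, it remains to cross finitely many points $\mathbf h^*$. At each of them, the integer relations between the frequencies are the multiples of one primitive vector $k$. Write $\phi=\phi_k$, with $k$ oriented so that $\phi$ increases along the segment. In a suitable neighborhood of $\mathbf h^*$, each side of $\{\phi=0\}$ is connected and controllable.

By Lemma 4.1, there is an admissible state $z^*$ with energies $\mathbf h^*$ and $\nabla\phi\cdot g>0$. Let $\theta^*$ be its angles. We use only moves with $\sigma=1$ at states close to $z^*$. Each increases $\phi$ by at least $c\epsilon$ and changes the position by at most $C\epsilon$.

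Let $\eta'>0$ be small. Start near a point of the segment which has $\phi<0$ and is within $\eta'$ of $\mathbf h^*$. Stop when $\phi\ge\eta'$. The position stays within $C\eta'$ of $\mathbf h^*$, and ends in a compact set to which $(*)$ applies. We must show that the moves are available and bound their durations.

Put $\psi=k\cdot(\theta-\theta^*)$ modulo $2\pi$, so that $\dot\psi=\phi+O(\epsilon)$. At $\mathbf h^*$, the free flow is minimal on $\{\psi=0\}$. By compactness there is $\eta>0$ such that, for positions near $\mathbf h^*$, the axis comes as close to $z^*$ as required within a bounded time after any moment when $|\psi|\le\eta$.

If the position has $|\phi|\ge\epsilon^{2/3}$, wait for time $11L$, then wait until $\psi=0$, and then move. By (3.6), the duration is $O(L+1/|\phi|)$, which is within the range allowed by Proposition 3.6. At the time $T$ of this move, $\psi=O(|\phi|)$ on the axis.

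If $|\phi|<\epsilon^{2/3}$, wait for time $11L$ and move after a bounded delay. We check inductively that $|\psi|\le\eta$ on the current axis. This orbit belongs to the interval produced by the last move made from $\phi\le-\epsilon^{2/3}$. That move had $|\phi|=O(\epsilon^{2/3})$, so by (b) our orbit had $\psi=o(1)$ at its time $T$. Since then there have been $O(\epsilon^{-1/3})$ moves, each of duration $O(L)$. By (a) and (3.6), $|\dot\psi|=O(\epsilon^{2/3})$ throughout. Hence $\psi$ has changed by $O(\epsilon^{1/3}L)=o(1)$, as needed.

Successive values of $\phi$ differ by at least $c\epsilon$. So the total time is at most

$$\frac{CL}\epsilon+\frac C\epsilon\sum_{1\le i\le C/\epsilon}\frac1i=O(L/\epsilon).\qquad∎$$

### 4.3 Transit of a leaf

Fix a leaf $j$. Since $2<\kappa<n$, there is $\mathbf h^*\in\Pi$ with

$$h_j^*=0,\qquad-\tfrac14<h_l^*<0\quad(l\ne j).$$

This is where the second barrier is needed. We may assume that the frequencies $\omega(h_l^*)$, $l\ne j$, are rationally independent. This is automatic when $m=2$. Otherwise it follows from the discussion of resonances above, applied to $m-1$ leaves.

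Near its separatrix, the period of leaf $j$ is very sensitive to its energy. We therefore use moves which work whatever the relative phases are.

**Lemma 4.6.** *The point $\mathbf h^*$ is controllable. Moreover, at nearby positions with $h_j>0$, the required move can be made with $\bar u_j(T)$ of either prescribed sign.*

*Proof.* Fix the signs of the other leaves and a unit vector $d\in\Pi_0$. By Lemma 4.1, the other leaves have a state $z^\circ$, with energies $h_l^*$, at which

$$\sum_{l\ne j}g_l=0,\qquad\sum_{l\ne j}g_l'>0 .$$

If the numbers $d_l$, $l\ne j$, are not all equal, we also arrange that $\sum_{l\ne j}d_lg_l\ne0$ at $z^\circ$. If they all equal $d_*$, then $d_j\ne d_*$, and $d\cdot g=(d_j-d_*)g_j$ wherever $G=0$.

Fix a small neighborhood of $z^\circ$. The free flow of the other leaves is minimal, so it enters this neighborhood in every time interval of some length $\ell$.

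When $z_j=\pm(q,\dot q)(t)$, we have $g_j=\pm s_jF'(t)$ and $g_j'=\pm s_jF''(t)$, where

$$F(t)=\int_{\mathbf R}q(s)q(s+t)\,ds=\frac{4t}{\sinh t}.$$

The derivative $F'$ has no zero on $(0,\infty)$, and $F',F''\to0$ at infinity. Choose two compact intervals $W_1,W_2\subset(0,\infty)$ of length $\ell+2$, both far from $0$, such that

$$\max_{W_2}|F'|<\min_{W_1}|F'|. \tag{4.1}$$

Start the free motion with $z_j=(\pm\sqrt2,0)$ and with arbitrary angles for the other leaves. Inside each $W_i$, the sum $\sum_{l\ne j}g_l$ has a simple zero at a state near $z^\circ$, with derivative bounded below. As $g_j$ and $g_j'$ are small on $W_i$, the function $G$ has a zero nearby with $G'\ge c$. At this zero $|d\cdot g|\ge c$. In the first case above, this follows from the choice of $z^\circ$ and the smallness of $g_j$. In the second case, it follows from $\min_{W_i}|F'|>0$. By (4.1), the values of $|g_j|$ at the two zeros differ by at least $c$.

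These statements concern a bounded time and a compact set of initial states. So they persist, with a smaller $c$, for directions near $d$ and for the axis of any parked interval with position near $\mathbf h^*$, starting from any outer turning point of leaf $j$ in the range of (3.6). Finitely many directions $d$ suffice.

We next show that such turning points occur often. By (P3) and (3.6), $|h_j|\ge\mu\epsilon/2$ on the axis. In the disc $|z_j|\le\frac12$, for small $\epsilon$,

$$\frac d{dt}(u_j\dot u_j)=|z_j|^2-u_j^4+\epsilon s_ju_0u_j\ge\tfrac12|z_j|^2\ge\max\{|u_j\dot u_j|,\ \mu\epsilon/2\}.$$

Hence each passage through the disc takes time $O(L)$. Between passages, the leaf follows a homoclinic loop through an outer turning point in bounded time. If $h_j>0$, then $\dot u_j\ne0$ while $|u_j|\le\sqrt2$, so the turning points alternate between the two sides.

After waiting for time $11L$, we thus reach a turning point within a further time $O(L)$, on the prescribed side if $h_j>0$. At each of the two admissible times which follow it, choose $\sigma$ so that $\sigma\,d\cdot g\ge c$. The two resulting values of $h_j^+$ differ by at least $c\epsilon$. The constant $c$ does not depend on $\mu$. For small $\mu$, one of the two choices therefore satisfies (3.7), and we make that move. ∎

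*Proof of Theorem 1.2.* The point $\mathbf h^0$ is controllable by Lemma 4.4. Suppose that a parked interval has position near $\mathbf h^0$, and let $v=(v_0,\dots,v_m)$ be the next candidate.

Treat the leaves in turn. For leaf $j$, take a small ball in $\Pi$ around $\mathbf h^*$ on which Lemma 4.6 applies. By Proposition 4.5, lead the position into the part of this ball where $h_j<0$. By $(*)$, lead it into the part where $h_j>0$, and then back. Make every move which starts from $h_j>0$ with $\bar u_j(T)$ of sign $v_j$. By (c), the last such move leaves the leaf with sign $v_j$, and the later moves preserve this sign. The other leaves keep their signs. Then return close to $\mathbf h^0$ by Proposition 4.5.

All the leaves now have the required signs. By Lemma 4.2, there is an admissible state with energies $\mathbf h^0$ and $v_ju_j>1$ for all $j$. The free flow at $\mathbf h^0$ is minimal, so a move close to this state is available within time $O(L)$. Make it with $\sigma=v_0$. By (b), every orbit of the new interval satisfies $v_iu_i(T)>0.9$ for $0\le i\le m$. Thus $\sqrt p\,u(T)\in\mathcal N(v)$ for large $\alpha$, and the new position is again near $\mathbf h^0$.

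The construction uses finitely many paths, neighborhoods and compact sets of admissible states. None of them depends on $\mu$, on $\epsilon$ or on the sequence of candidates. We fix them first, then choose $\mu$, and then take $\epsilon$ small. Each visit costs rescaled time $O(L/\epsilon)$, which is original time $O(\alpha\log\alpha)$.

Repeating the construction for $v^1,v^2,\dots$ gives nested nonempty compact intervals of parameters. Any point of their intersection gives the required orbit. ∎

## Appendix A. Two estimates

### A.1 Proof of Lemma 2.1

We follow Lochak [14], with Neishtadt's averaging [15]. Cartesian coordinates are used, as in [6, 17, 18], because some actions may vanish.

Each component of $\{h<0\}$ has classical analytic symplectic coordinates $(X,Y)$ in which $h=\mathsf h(I)$ with $I=(X^2+Y^2)/2$. Put $w_i^\pm=(X_i\pm\sqrt{-1}\,Y_i)/\sqrt2$, so that $I_i=w_i^+w_i^-$. Let $I^0$ and $\omega^0$ be the initial actions and frequencies.

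Let $Q=\lfloor\epsilon^{-1/(3n+4)}\rfloor$. Dirichlet's theorem gives an integer $1\le T\le Q^n$ and $\omega^*\in(2\pi/T)\mathbf Z^n$ with $|\omega^0-\omega^*|\le Cr$, where now $r=1/(TQ)$. Note that

$$\epsilon TQ^2\le r^2. \tag{A.1}$$

The flow of $J=\omega^*\cdot I$ is $T$-periodic. Write $K=J+\Psi(I)+F$, where $\Psi=\sum_i\mathsf h(I_i)-J$ and $F$ is the coupling term.

For a small constant $\varrho$, a large constant $R$ and $1\le s\le3$, define complex domains

$$D_s=\big\{|w_i^\pm|<\sqrt{I_i^0}+s\varrho,\ \ |I_i-I_i^0|<sRr\ \text{ for all }i\big\}.$$

On $D_3$, for small $\epsilon$,

$$|w_i^--\overline{w_i^+}|^2=|w_i^+|^2+|w_i^-|^2-2\operatorname{Re}I_i\le C\varrho .$$

So $D_3$ is close to a fixed compact part of the real domain. All the functions are holomorphic on it, $|F|\le C\epsilon$, and $|\nabla_I\Psi|\le CRr$.

The domains are invariant under the real flows of the $I_i$. A displacement of size $cr\Delta$ maps $D_s$ into $D_{s+\Delta}$, and so does the flow of $I_i$ for a complex time of size $c\Delta$. With supremum norms on $D_s$ on the left and on $D_{s+\Delta}$ on the right, Cauchy's estimates give

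$$\|\{\Psi,\chi\}\|\le\frac{Cr}\Delta\|\chi\|,\qquad\|\{F_1,F_2\}\|\le\frac C{(r\Delta)^2}\|F_1\|\,\|F_2\|. \tag{A.2}$$

We make $M=\lfloor\delta_0Q\rfloor$ changes of variables, where $\delta_0$ is a small constant chosen after $R$. Each decreases $s$ by $\Delta=1/(2M)$. Suppose that the current Hamiltonian is $J+\Psi+Z+F$, with $\{J,Z\}=0$ and $\|Z\|+2\|F\|\le C_0\epsilon$. Initially $Z=0$.

Let $\bar F$ be the average of $F$ along the flow of $J$. Integrating along this flow gives $\chi$ with $\{J,\chi\}=\bar F-F$ and $\|\chi\|\le T\|F\|$. By (A.1), its flow $\varphi^t$ moves points of the smaller domain by at most

$$CT\epsilon/(r\Delta)\le C\delta_0^2r\Delta\qquad(|t|\le1).$$

After composition with $\varphi^1$, the Hamiltonian is $J+\Psi+(Z+\bar F)+F^+$, where

$$F^+=\int_0^1\{\Psi+Z+tF+(1-t)\bar F,\chi\}\circ\varphi^t\,dt .$$

By (A.1) and (A.2),

$$\|F^+\|\le C\Big(\frac{rT}\Delta+\frac{\epsilon T}{(r\Delta)^2}\Big)\|F\|\le C\delta_0\|F\|\le\tfrac12\|F\| .$$

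So the induction continues. At the end, $\|F\|\le C\epsilon2^{-M}$ on $D_{5/2}$, and the whole change of variables alters the actions by at most $r$.

In the new variables, $|\dot J|\le C\epsilon2^{-M}$ while the orbit stays in $D_2$. For $|t|\le2^M$, conservation of energy then shows that $\Psi$ changes by at most $C\epsilon\le r^2$. Initially $|I-I^0|\le r$. Since $|\nabla\Psi(I^0)|\le Cr$ and $\Psi$ is uniformly concave by (2.2), we obtain

$$c|I-I^0|^2\le Cr|I-I^0|+Cr^2,$$

with constants independent of $R$. Hence $|I-I^0|\le C'r$. If $R>C'$, the real orbit cannot leave $D_2$ during this time. As $r\le1/Q=o(1)$, the lemma follows. ∎

### A.2 Proof of Lemma 3.3

The variation of leaf $j$ satisfies

$$\dot\zeta_j=M(t)\zeta_j+(0,\epsilon s_j\xi)^T,\qquad M=\begin{pmatrix}0&1\\1-3u_j^2&0\end{pmatrix}.$$

Let $\Phi(t,s)$ be the propagator of $M$. The free vector field $X=(\dot u_j,u_j-u_j^3)^T$ is an approximate solution of the homogeneous equation:

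$$\dot X=MX+R,\qquad R=(\epsilon s_ju_0,0)^T .$$

Tameness gives $c\epsilon L^{-1/2}\le|X|^2\le C$. In particular, $|\dot X|\le C|X|$. Let $Y$ be orthogonal to $X$ with $\det(X,Y)=1$. Then $|Y|+|\dot Y|\le C/|X|$.

Write a solution of $\dot w=Mw$ as $w=w_1X+w_2Y$. We have $w_2=\det(X,w)$ and $\operatorname{tr}M=0$. Therefore

$$\dot w_2=\det(R,w),\qquad\dot w_1|X|^2=\big\langle w_2(MY-\dot Y)-w_1R,\ X\big\rangle .$$

It follows that

$$|\dot w_2|\le C\epsilon|u_0||w|,\qquad|\dot w_1|\le\frac{C|w_2|}{|X|^2}+\frac{C\epsilon|w_1|}{|X|}.$$

Put $|w|_*=|w_1|+\epsilon^{-1}L^{2/3}|w_2|$. Then

$$c|w|\le|w|_*\le C\epsilon^{-1}L^{2/3}|w|,\qquad\frac d{dt}|w|_*\le C\big(L^{-1/6}+L^{2/3}|u_0|\big)|w|_* .$$

Tameness also gives $\int_s^t|u_0|\le10+5(t-s)/L$. Hence

$$\|\Phi(t,s)\|\le C\epsilon^{-1}L^{2/3}\exp\big(CL^{2/3}+CL^{-1/6}(t-s)\big).$$

Since $M$ is bounded, we also have $\|\Phi(t,s)\|\le e^{C_1(t-s)}$ for some $C_1\ge1$. Let $\nu=1/(32C_1)$, and take the geometric mean of the two bounds with weights $1-2\nu$ and $2\nu$. For small $\epsilon$, uniformly in $0\le s\le t$,

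$$\|\Phi(t,s)\|\le\epsilon^{-1+3\nu/2}e^{(t-s)/8}.$$

Variation of constants and $|\zeta(0)|\le C\epsilon$ now give

$$|\zeta(t)|\le C\epsilon^{3\nu/2}\Big(e^{t/8}+\int_0^te^{(t-s)/8}|\xi(s)|\,ds\Big)=C\epsilon^{3\nu/2}N(t)\le\epsilon^\nu N(t).\qquad∎$$

## References

[1] V. I. Arnold, Instability of dynamical systems with several degrees of freedom, *Soviet Math. Dokl.* 5 (1964), 581–585.

[2] V. I. Arnold, V. V. Kozlov and A. I. Neishtadt, *Mathematical Aspects of Classical and Celestial Mechanics*, 3rd ed., Springer, 2006.

[3] M. Berti, L. Biasco and P. Bolle, Drift in phase space: a new variational mechanism with optimal diffusion time, *J. Math. Pures Appl.* 82 (2003), 613–664.

[4] C. Conley, Low energy transit orbits in the restricted three-body problem, *SIAM J. Appl. Math.* 16 (1968), 732–746.

[5] A. Delshams, R. de la Llave and T. M. Seara, Instability of high dimensional Hamiltonian systems: multiple resonances do not impede diffusion, *Adv. Math.* 294 (2016), 689–755.

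[6] F. Fassò, M. Guzzo and G. Benettin, Nekhoroshev-stability of elliptic equilibria of Hamiltonian systems, *Comm. Math. Phys.* 197 (1998), 347–360.

[7] M. Gidea, R. de la Llave and T. M. Seara, A general mechanism of diffusion in Hamiltonian systems: qualitative results, *Comm. Pure Appl. Math.* 73 (2020), 150–209.

[8] F. Giuliani and M. Guardia, Arnold diffusion in Hamiltonian systems on infinite lattices, *Comm. Pure Appl. Math.* 77 (2024).

[9] H. Goto, K. Tatsumura and A. R. Dixon, Combinatorial optimization by simulating adiabatic bifurcations in nonlinear Hamiltonian systems, *Sci. Adv.* 5 (2019), eaav2372.

[10] G. Huang, On energy transferring in a periodic pendulum lattice with analytic weak couplings, *Ann. Henri Poincaré* 18 (2017), 2087–2121.

[11] V. Kaloshin, M. Levi and M. Saprykina, Arnol'd diffusion in a pendulum lattice, *Comm. Pure Appl. Math.* 67 (2014), 748–775.

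[12] B. Liu, K. Wang, D. Xiao and Z. Yu, Mathematical mechanism on dynamical system algorithms of the Ising model, arXiv:2012.01156.

[13] B. Liu and D. Xiao, iSTAR: an algebraic-collapse framework for variational reduction in quantum-inspired continuous Ising solvers, arXiv:2607.05448.

[14] P. Lochak, Canonical perturbation theory via simultaneous approximation, *Russian Math. Surveys* 47:6 (1992), 57–133.

[15] A. I. Neishtadt, The separation of motions in systems with rapidly rotating phase, *J. Appl. Math. Mech.* 48 (1984), 133–139.

[16] N. N. Nekhoroshev, An exponential estimate of the time of stability of nearly-integrable Hamiltonian systems, *Russian Math. Surveys* 32:6 (1977), 1–65.

[17] L. Niederman, Nonlinear stability around an elliptic equilibrium point in a Hamiltonian system, *Nonlinearity* 11 (1998), 1465–1479.

[18] J. Pöschel, On Nekhoroshev's estimate at an elliptic equilibrium, *Int. Math. Res. Not.* (1999), 203–215.

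[19] D. Treschev, Evolution of slow variables in a priori unstable Hamiltonian systems, *Nonlinearity* 17 (2004), 1803–1841.

[20] *NIST Digital Library of Mathematical Functions*, Chapter 22, Jacobian Elliptic Functions.
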